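# Minimax Estimation of Curved Edges using the Greedy Oblique-axis Regression Tree with Applications in Image Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oblique-axis regression tree (ORT) repeatedly cuts a cell along the line that most reduces the residual sum of squares. It has been proposed for edge-preserving smoothing because such cuts can follow a jump location curve (JLC). In this article, we determine how accurately they do so. Consider a two-level image whose JLCs consist of boundedly many convex or concave arcs, with corners allowed, observed with noise at $n$ pixels. We prove that the greedy ORT, stopped by a universal threshold on the impurity gain, has risk $n^{-2/3+o(1)}$, which is the minimax exponent. No pruning, look-ahead, restriction on cell shapes or impurity-decrease assumption is needed. Without noise, the first $m$ greedy cells give squared error $m^{-2+o(1)}$. The main step is a packing theorem: at each location and scale, a greedy tree creates only $n^{o(1)}$ disjoint cells. The bound on the number of arcs is essential. Over edges that merely have bounded curvature, the worst-case risk of the same tree is at least of order $n^{-4/7}$.

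## 1 Introduction

Regression trees [Breiman et al. (1984)] are almost always grown greedily, one best split at a time. When the regression function has jumps, as an image does along the outlines of objects, axis-parallel splits approximate the jump location curves (JLCs) by staircases. Splits along arbitrary lines can approximate them by polygons, which is far more efficient. On this ground, Basak, Roy and Mukherjee (2025) propose the greedy oblique-axis regression tree (ORT) for jump regression and image denoising, and report good numerical results.

That a good oblique partition exists does not mean that the greedy rule finds it. A greedy cut may slice across an object, or leave a small piece of it in the middle of a long side where no later cut detects it. Such losses could compound from one generation to the next. In this paper, we show that they do not, provided that the JLCs have boundedly many corners and inflections.

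### 1.1 Literature review on related smoothing methods

For a planar two-level image with a convex or $C^2$ edge, the minimax squared $L^2$ risk is of order $n^{-2/3}$ [Korostelev and Tsybakov (1993); see also Brunel (2013)]. Wedgelets [Donoho (1999)] attain this exponent by optimizing globally over dyadic partitions with one oblique cut in each leaf. The decorated trees of Binev et al. (2014) follow the same principle. Axis-parallel partitions with constant fits give the exponent $1/2$.

Much less is known for greedy trees. Zhan, Liu and Xia (2022) prove consistency of the ORT for continuous functions. Cattaneo, Chandak and Klusowski (2024) obtain a logarithmic rate for sums of ridge functions, and polynomial rates under further assumptions. Basak et al. (2025) study pointwise convergence for piecewise flat JLCs. They assume that the trees are nested as the resolution grows, and their rate concerns points of continuity. Other rates for greedy trees assume *sufficient impurity decrease*, meaning that some split removes a fixed fraction of the variance of every cell [Chi et al. (2022); Xu, Cai and Tan (2026)]. This assumption fails already for the image of a triangle, in any cell that a tip enters through the middle of a long side.

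In image coding, the noiseless ORT is known as the least-squares binary space partition [Radha et al. (1996)], and it underlies the geometric wavelets of Dekel and Leviatan (2005). Mirebeau and Cohen (2012) prove optimality of a greedy bisection rule for smooth convex functions. Mirebeau (2011, Section 9.3) asks for a greedy rule that is optimal for images with edges.

### 1.2 Contributions of this paper

Theorem 3.9 shows that the greedy ORT attains the minimax exponent for two-level images with piecewise convex JLCs. Theorem 3.8 is its deterministic counterpart. Theorem 3.10 shows that a curvature bound cannot replace piecewise convexity, although both classes have the same minimax exponent.

Our proofs control where the cuts can lie. Basak et al. (2025) observe, by the Cramér–Wold theorem, that a function is constant on a cell that no cut improves. Lemma 3.2 makes this quantitative, using the Fourier argument of Barron (1993) and the regions of Macbeath (1952). The principal new result is Theorem 3.6, which says that a greedy tree has low density in the sense of computational geometry [de Berg et al. (2002)].

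### 1.3 Organization of this paper

Section 2 defines the estimator and Section 3 states its properties. Section 4 draws consequences for images, and Section 5 discusses the scope of the results. The proofs are in Appendix A.

## 2 Methodology

We observe
$$w_i=f(z_i)+\varepsilon_i,\qquad z_i\in\Omega=[0,1]^2,\quad i=1,\dots,n,$$
where $f=\mathbb I_\Lambda$ and the JLCs form the set $\Gamma=\partial\Lambda$. Any other pair of grey levels reduces to this case by rescaling the response.

### 2.1 Recursive partitioning of the data

A *cell* is a convex polygon in $\Omega$. A *cap* of a cell is its intersection with a half-plane. A line cuts a cell $A$ along a *chord* into two caps $S$ and $S'$. Writing $n_S$ and $\bar w_S$ for the number and the average of the observations in $S$, the impurity gain is
$$\widehat\Delta(A,S)=\frac{n_Sn_{S'}}{n\,n_A}(\bar w_S-\bar w_{S'})^2,$$
and it is zero if a side contains no observation. Starting from $\Omega$, we cut a node along any line that maximizes $\widehat\Delta$, provided that the maximum exceeds a threshold $r_n$. Otherwise the node is a leaf.

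This is the splitting rule of Basak et al. (2025). In the stopping rule, we divide the decrease in the sum of squares by $n$ where they divide it by $n_A$. The noise then contributes the same order to the gain in every node.

### 2.2 Jump preserving surface estimator

The estimator $\widehat f_n$ equals $\bar w_A$ on each leaf $A$.

## 3 Statistical Properties

**Notations & Assumptions:** Fix $\kappa\ge1$ and $\sigma>0$.

- **A1:** $\Lambda$ is a compact subset of the disc $B(0,\kappa)$, and $\Gamma$ is a union of at most $\kappa$ convex arcs. A convex arc is an arc of the boundary of a convex set. It may be straight, and $\Lambda$ may lie on either side of it.
- **A2:** For each $p\in\Gamma$, in suitable orthonormal coordinates, $\Lambda$ agrees in $B(p,1/\kappa)$ with the epigraph of a $\kappa$-Lipschitz function.
- **A3:** The pairs $(z_i,\varepsilon_i)$ are independent, and the average of the laws of the $z_i$ is uniform on $\Omega$.
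- **A4:** $\mathbb E(\varepsilon_i\mid z_i)=0$ and $\mathbb E(e^{\varepsilon_i^2/\sigma^2}\mid z_i)\le2$.
- **A5:** $r_n\ge(\log n)^3/n$.

A1 and A2 cover polygons, convex bodies, and regions bounded by finitely many disjoint piecewise analytic curves without cusps. A3 covers uniform sampling, and also a lattice with one uniform point in each pixel. Some such randomization is needed, because on an exact lattice a horizontal edge can move by $n^{-1/2}$ without changing the data.

Constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\kappa$ and $\sigma$. We write $|A|$ for the area, $d(A)$ for the diameter and $f_A$ for the mean of $f$ on $A$. Put
$$\Delta(A,S)=\frac{|S||S'|}{|A|}(f_S-f_{S'})^2,\qquad \gamma(A)^2=\sup_S\Delta(A,S),\qquad R(A)=\int_A(f-f_A)^2 .$$
A cut lowers the total residual $R$ by exactly $\Delta$. The first result reduces the problem to a deterministic one. It is an analogue for convex cells of the bounds of Xu, Cai and Tan (2026) for rectangles.

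**Lemma 3.1.** *Under A3 and A4, with probability at least $1-n^{-2}$, every cell $A$ and every cap $S$ satisfy*
$$\big|\widehat\Delta(A,S)^{1/2}-\Delta(A,S)^{1/2}\big|\lesssim \frac{\log n}{\sqrt n},\qquad |A|(\bar w_A-f_A)^2\lesssim\frac{(\log n)^2}{n}\quad\text{if } n_A>0.$$

Let $t>0$ be sufficiently small, and put $\ell=\log(1/t)$ and $\eta=\exp(-\ell^{4/5})$. A tree rooted at any cell is *$t$-greedy* if each of its cuts satisfies
$$\Delta(A,S)\ge t\qquad\text{and}\qquad \Delta(A,S)^{1/2}\ge(1-\eta)\gamma(A).$$
Both sides of such a cut have area at least $t$. Lemma 3.2 through Theorem 3.8 assume A1 and A2, and their nodes belong to a $t$-greedy tree.

For a cell $A$, let $E$ be the set, off $\Gamma$, on which $f$ takes the value that is less frequent in $A$. Write $e(T)=|E\cap T|$. For $z\in A$, let $M(z)=A\cap(2z-A)$ and $u(z)=|M(z)|$.

**Lemma 3.2.** *With $\gamma=\gamma(A)$, the following hold.*

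*(i) $e(A)\lesssim\gamma\sqrt{|A|}$.*

*(ii) Every cap satisfies $e(S)=\sqrt{|S|}\,\{\Delta(A,S)^{1/2}+O(\gamma\sqrt{|S|/|A|})\}\lesssim\gamma\sqrt{|S|}$.*

*(iii) If $T\subset A$ is convex and $u\le b$ on $T$, then $T$ lies in a cap of area at most $4b$. Hence $e(T)\lesssim\gamma\sqrt b$.*

Next, we show that when many long cells lie side by side, most of them see the image as a pattern of parallel stripes. Cells are called *disjoint* if their interiors are. The *width* of a family of nodes is its largest number of disjoint members. A family of width $m$ is covered by $m$ downward paths of the tree. A cell $A$ is *near* $z$ if $\operatorname{dist}(z,A)\le2d(A)$.

A segment is *generic* if it meets $\Gamma$ in finitely many points and $f$ changes value at each of them. Almost every segment is generic, and by A1 there are then $O(1)$ such points. For a segment $l$ over an interval $I$ of the $x$-axis, let $\mu(l)$ be the smaller of the measures of the two subsets of $I$ over which $f=0$ and $f=1$ on $l$.

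A cell $A$ is *$\delta$-striped* if the following hold in some orthonormal coordinates, where $\rho$ is the length of its $x$-projection.

- Its $y$-projection has length at most $\delta\rho$.
- It contains a generic segment $l$, the *spine*, over the $\delta\rho/2$-neighbourhood of an interval $I$. This interval is obtained from the $x$-projection by deleting between $\delta\rho$ and $4\delta\rho$ at each end.
- The set $Y$ of those $x\in I$ over which $A$ meets $\Gamma$ satisfies $|Y|\le\delta^2(\mu(l)+t)$.

**Lemma 3.3.** *Let $\delta>0$ be small.*

*(a) Let $l_1<\dots<l_m$ be generic segments in $\Omega$ over the same interval, with slopes $O(1)$, and let $k\ge1$. For all but $O(k\ell/\delta^2)$ indices $i$, we have $k<i\le m-k$, and the part of $\Gamma$ between $l_{i-k}$ and $l_{i+k}$ has an $x$-projection of measure at most $\delta^2(\mu(l_i)+t)$.*

*(b) The nodes near a given point that are not $\delta$-striped form a family of width at most $\delta^{-C}\ell^2$.*

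The greedy rule does not cut a striped cell lengthwise.

**Lemma 3.4.** *There are constants $\delta_0>0$ and $C_0$ for which the following hold at every internal node $A$.*

*(a) If $A$ is $\delta_0$-striped, then one of its children has diameter at most $(1-\delta_0)d(A)$.*

*(b) Let $\theta$ be small and $\delta=\theta^{C_0}\ge\eta$. Suppose that $A$ is $\delta$-striped, and that the changes of $f$ on its spine over $I$ lie in an $x$-interval of length $\delta\rho$. Then the chord of its cut has length at most $\theta d(A)$.*

It remains possible that a single large cell sheds many thin slices. The next lemma excludes this. An *offshoot* of a downward path is the sibling of any of its nodes other than the first.

**Lemma 3.5.** *(a) A path has at most $\exp(C\sqrt\ell\log\ell)$ offshoots near a given point.*

*(b) For $q\ge1$, a path starting at $A$ has at most $\ell^{C(1+\log q)}$ offshoots of diameter at least $d(A)/q$.*

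Together, these lemmas give the packing theorem.

**Theorem 3.6.** *For every $z$ and $r$, at most $\exp(C\ell^{3/4}\log\ell)$ disjoint nodes of diameter at least $r$ meet $B(z,r)$.*

We also need to bound the error that can remain in a cell of small gain. Divide $\Gamma$ into $O(1)$ convex arcs, each turning by at most $\pi/4$, and let $Z$ be the set of their endpoints. Let $Q$ be a dyadic square of side $\rho$ that meets $\Gamma$. Put $a_Q=1$ if $Q$ is within $C\rho$ of $Z$, for a large constant $C$. Otherwise, put $a_Q=\alpha\rho^2$, where $\alpha$ is the turning of $\Gamma$ within distance $10\rho$ of $Q$. There are $O(1/\rho)$ squares, only $O(1)$ of the first kind, and the turnings sum to $O(1)$. Hölder's inequality therefore gives, for each $\rho$,
$$\sum_Q a_Q^{1/3}\lesssim1. \tag{3.1}$$
We assign a cell $A$ with $\rho/2<d(A)\le\rho$ that meets $\Gamma$ to a square $Q$ containing a point of $A\cap\Gamma$, and put $a(A)=a_Q$.

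**Lemma 3.7.** *If $\gamma(A)\le g\le1$, then $R(A)\lesssim\{g^2+g^{4/3}a(A)^{1/3}\}\log(2/g)$.*

**Theorem 3.8.** *A $t$-greedy tree has at most $t^{-1/3}\exp(\ell^{4/5})$ leaves. If every leaf satisfies $\gamma(A)^2\le9t$, then the total residual of the leaves is at most $t^{2/3}\exp(\ell^{4/5})$.*

We can now state the main result.

**Theorem 3.9.** *Under A1–A5, for all sufficiently large $n$,*
$$\mathbb E\int_\Omega(\widehat f_n-f)^2\le C\,r_n^{2/3}\exp\{3(\log n)^{4/5}\}.$$
*In particular, $r_n=(\log n)^3/n$ gives risk $n^{-2/3+o(1)}$, uniformly over A1 and A2. For Gaussian noise of fixed variance and large $\kappa$, every estimator has worst-case risk at least $cn^{-2/3}$ over this class.*

Finally, the bound on the number of arcs cannot be replaced by a bound on the curvature.

**Theorem 3.10.** *Assume A3–A5 and $r_n\to0$. For all large $n$, there is a function $\xi$ with $|\xi|,|\xi'|,|\xi''|\le1$ such that, for $\Lambda=\{y\ge\frac12+\xi(x)\}$, with probability at least $1-n^{-2}$,*
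$$\int_\Omega(\widehat f_n-f)^2\ge c\,r_n^{4/7}\ge c\,n^{-4/7}.$$

## 4 An Application of the Results: Image Denoising

**Edge recovery.** The set $\widehat\Lambda=\{\widehat f_n>1/2\}$ differs from $\Lambda\cap\Omega$ by an area of at most $4\int(\widehat f_n-f)^2$. Thus the polygonal edge produced by the tree is accurate to $n^{-2/3+o(1)}$ in area. The threshold requires no knowledge of $\Lambda$, $\kappa$ or $\sigma$.

**Several grey levels.** Suppose that $f$ is bounded, is constant on each component of the complement of $\Gamma$, and has jumps bounded away from zero. By A2, it takes at most two values on each tile of a sufficiently fine fixed grid. Theorem 3.8 allows any root, so running the ORT on each tile gives the same rate.

**Image coding.** Without noise, always cut the leaf that has the largest gain. This procedure completes the tree with threshold $t$ before it makes any other cut. By Theorem 3.8, its first $m$ cells give squared error at most $Cm^{-2}\exp\{C(\log m)^{4/5}\}$. This is the exponent of wedgelets. For the images considered here, it answers Mirebeau's question up to a subpolynomial factor.

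## 5 Concluding Remarks

Greedy oblique splitting attains the minimax exponent for curved edges with boundedly many corners and inflections, and it can lose a power of $n$ on oscillating edges. We do not know whether the subpolynomial factor can be reduced to a power of $\log n$. Our proofs do not cover a smooth trend added to the image, junctions of three grey levels, or dimensions above two. Lemma 3.3 relies on the fact that disjoint planar convex sets over a common interval are linearly ordered, so three-dimensional images will need a further idea.

## Appendix A

An affine map multiplies $\Delta$, $\gamma^2$, $R$ and all areas by the same factor. After an affine normalization, these symbols refer to the new coordinates.

We use three elementary consequences of A1 and A2.

- **G1:** The length of $\Gamma\cap B(z,s)$ is $O(s)$.
- **G2:** For $z\notin\Gamma$ and $s\le2$, the set $\{f=f(z)\}$ fills a fixed fraction of $B(z,s)$.
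- **G3:** Points of $\Gamma$ at a small distance $s$ are joined by a subarc of length $O(s)$. Hence, if $\Gamma$ is divided into arcs, the distance from a point of one arc to the other arcs is at least a constant times its distance to the ends of its own arc. In particular, for $p\in\Gamma$, one of the two level sets of $f$ is convex in $B(p,c\operatorname{dist}(p,Z))$.

### A.1 Proof of Lemma 3.1

Put $\lambda=(\log n)/n$. For $g_i$ equal to $1$, $w_i$ or $|w_i|$, let $\nu(S)$ be $n^{-1}\sum_i g_i\mathbb I_S(z_i)$ minus its expectation. Bernstein's inequality gives
$$|\nu(S)|\lesssim\sqrt{\lambda|S|}+\lambda \tag{A.1}$$
simultaneously for any $n^{O(1)}$ fixed sets, with the required probability. We may also assume $\max|w_i|\lesssim\sqrt{\log n}$.

A triangle lies between two unions of grid squares of side $1/n$ whose areas differ by $O(1/n)$. Lines divide the grid vertices in $n^{O(1)}$ ways, so $n^{O(1)}$ such pairs suffice. Thus (A.1) holds for all triangles. It also holds for convex sets of area at most $\lambda$, since these lie in triangles of area $O(\lambda)$.

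Let $S$ be convex with $|S|>\lambda$. Map it affinely to lie between discs of radii 1 and 2, and bisect its boundary repeatedly with respect to length plus turning. At level $j$, the region between each arc and its chord lies in a triangle of original area $O(8^{-j}|S|)$. Stop at a level $J$ with $8^J\asymp|S|/\lambda$. Then $S$ consists of $O(2^j)$ triangles of area $O(8^{-j}|S|)$ for each $j\le J$, together with $2^J$ convex sets of area $O(\lambda)$. Hence
$$|\nu(S)|\lesssim\sum_{j\le J}2^j\big(\sqrt{\lambda|S|8^{-j}}+\lambda\big)\lesssim\sqrt{\lambda|S|},$$
so (A.1) holds for all convex sets.

If $|S|\ge C\lambda$, both $|\bar w_S-f_S|$ and the relative error of $n_S/n$ are $O(\sqrt{\lambda/|S|})$. This proves the lemma when the sets involved have area at least $C\lambda$. If one side of a cut is smaller, both gains are $O(\lambda\log n)$. If $A$ is smaller, the second assertion follows from the bound on $\max|w_i|$. ∎

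### A.2 Proof of Lemma 3.2

(i) Normalize $A$ to lie between discs of radii 1 and 2, and put $p=e(A)/|A|$. The image of $\Gamma$ still consists of $\kappa$ convex arcs. Therefore $A$ contains a disc of radius $c$ that misses $\Gamma$. On this disc, $f-f_A$ is a constant of modulus at least $p$.

Let $b\ge0$ be a fixed smooth bump, translated into the disc. Integration by parts in the direction $\omega$ gives
$$\Big|\int_A(f-f_A)e^{i\omega\cdot z}dz\Big|\lesssim|\omega|\sup_S\Big|\int_S(f-f_A)\Big|\lesssim|\omega|\gamma .$$
By Fourier inversion, $p\lesssim|\int(f-f_A)b|\lesssim\gamma\int|\omega||\widehat b(\omega)|\,d\omega\lesssim\gamma$.

(ii) Combine (i) with the identity $(e(S)-p|S|)^2=\Delta(A,S)\,|S|\,(1-|S|/|A|)$.

(iii) By the Brunn–Minkowski inequality, $\sqrt u$ is concave. Thus $\{u>b\}$ is convex, and $T$ lies in a cap $S$ whose interior misses this set. The John ellipse of $S$ has area at least $|S|/4$, and it lies in $M(z)$, where $z$ is its centre. Hence $|S|\le4b$. ∎

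### A.3 Proof of Lemma 3.3

(a) Sort the segments into $O(\ell)$ groups, according to the dyadic $D$ with $D/2<\mu(l_i)+t\le D$. Passing to a group only enlarges the strips, so it suffices to find $O(k/\delta^2)$ exceptions in one group.

Divide $\Gamma$ into $O(1)$ vertical segments and graphs of convex or concave functions. By symmetry, consider one convex graph $\xi$. The sets $J_i=\{x\in I:\xi(x)<l_i(x)\}$ are increasing intervals, and the projection to be bounded is $J_{i+k}\setminus J_{i-k}$. Fix a point $x_0$ in the first nonempty $J_i$.

Let $x$ be an end of $J_i$ that is not an end of the graph and is more than $2D$ from the ends of $I$. Then $f$ changes on $l_i$ at $x$. Since $\mu(l_i)\le D$, it changes again within $2D$ of $x$. If this second change is on the same graph, it is the other end of $J_i$, and so $|x-x_0|\le2D$. Otherwise, G3 places $x$ within $O(D)$ of an end of the graph.

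Thus the ends of the $J_i$ move monotonically within $O(1)$ fixed intervals of length $O(D)$. After omitting $O(k)$ indices, we get $\sum_i|J_{i+k}\setminus J_{i-k}|\lesssim kD$. Markov's inequality finishes the proof.

(b) Take disjoint nodes near the point. Sort them by their dyadic diameter $\rho$, and by the positions of the ends of a diameter to within $\delta\rho/100$. There are $O(\ell\delta^{-4})$ classes.

In each class, take the $x$-axis along the diameter of one member, and obtain $I$ by deleting a fraction $2\delta$ from each end of this diameter. A member that violates the condition on the $y$-projection has area $\gtrsim\delta\rho^2$, so there are $O(1/\delta)$ such members. Perturb each diameter to a generic spine in the interior of its cell. The spines are ordered over $I$, and each member lies between the spines of its neighbours. Now apply (a) with $k=1$. ∎

### A.4 Proof of Lemma 3.4

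Normalize affinely, keeping vertical lines vertical, so that $A$ has area 1 and $x$-projection $[0,1]$. The length $v(x)$ of its vertical section is concave, with $\min(x,1-x)\le v(x)\le2$. Let $p=e(A)\lesssim\gamma$, and let $X$ be the set of $x\in I$ over which the spine lies in $E$. Over $I\setminus Y$, the function $f$ is constant on each section.

We have $\delta(|X|-|Y|)\le p$. Since the original gain is at least $t$, we also have $|Y|\le\delta^2(|X|+\gamma)$. Hence
$$|Y|\lesssim\delta\gamma. \tag{A.2}$$

Let $S$ be a cap whose projection has length at least $\vartheta$, so that its sections have length at most $2|S|/\vartheta$. For $z\in S\cap\{x\le a\}$, the set $M(z)$ lies in $\{x\le2a\}$, and at least half of it lies in $S$. Lemma 3.2(iii) gives
$$e(S\cap\{x\le a\})\lesssim\gamma\sqrt{a|S|/\vartheta}, \tag{A.3}$$
and likewise at the right end. In particular, $E\cap A$ differs from the part of $A$ over $X$ by an area $O(\gamma\sqrt\delta)$.

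For $a\le1/4$, let $F_a\gtrsim a^2$ be the area of $A\cap\{x\le2a\}$. On $[a,2a]$ we have $v\gtrsim F_a/a$, so Lemma 3.2(ii) gives $|(X\setminus Y)\cap[a,2a]|\lesssim\gamma$. Summing over dyadic $a$ at both ends, we get $|X|\lesssim\gamma\log(1/\delta)$.

Suppose that both children have projections of length at least $\vartheta\gg\delta$. If $S$ is the smaller child and $q_0=|S|$, then
$$\gamma\sqrt{q_0}\lesssim e(S)+pq_0\lesssim\gamma q_0\vartheta^{-1}\log(1/\delta)+\gamma\sqrt{\delta q_0/\vartheta}.$$
Therefore
$$q_0\gtrsim\vartheta^2/\log^2(1/\delta). \tag{A.4}$$

**Part (a).** Suppose that both children have diameter greater than $(1-\delta)d(A)$ in the original coordinates. We show that, for small $\delta$, a slight rotation improves the cut.

The chord covers $[2\delta,1-2\delta]$. Shear so that it lies on $y=0$. On $[4\delta,1-4\delta]$, both children have sections $\gtrsim q_0\min(x,1-x)$. Since the spine has $O(1)$ changes, we can choose $a\le\delta^c$ with $a^{20}\ge\sqrt\delta$ such that $f$ is constant on the spine over $(1-a,1-a^{20})$.

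Let $p_1$ and $p_2$ be the proportions of $E$ in the upper and lower children, and put $D=|p_1-p_2|\gtrsim\gamma$. Define
$$h=(\mathbb I_E-p_2)^2-(\mathbb I_E-p_1)^2,\qquad\text{so that}\qquad |h|\lesssim D\,\mathbb I_E+D^2 .$$
Write $h(x)$ for its value on the spine, and $h_1$ for its value over $(1-a,1-a^{20})$. After a reflection in the $x$-axis, we may assume $h_1\ge0$. If this part of the spine lies in $E$, then $a^2\lesssim p\lesssim D$. In either case, $h_1\lesssim D^2/a^2$.

Replace the cut by $y=mx$, where $|m|\le a^2$. This transfers a wedge $W$ from one child to the other. For $a^{20}\le x\le1-a^{20}$, the section of $W$ has length $|m|x$, except that it may be shorter within $O(|m|/q_0)$ of $x=1$. This distance is less than $a$.

First keep the fitted values $p_1,p_2$ fixed. By (A.2) and (A.3), the residual increases by
$$mJ-\operatorname{sign}(m)h_1B(m)+O(D^2a^{10}),\qquad J=\int_{a^{20}}^{1-a^{20}}x\,h(x)\,dx,$$
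where $0\le B(m)\lesssim m^2/q_0$. Now refit the two values. The integrals $\int_W(\mathbb I_E-p_1)$ and $\int_W(\mathbb I_E-p_2)$ differ by $D|W|$. By the Cauchy–Schwarz inequality, refitting lowers the residual by at least $D^2|W|^2\gtrsim D^2m^2$.

The original cut is optimal up to $2\eta\gamma^2$, and so
$$mJ-\operatorname{sign}(m)h_1B(m)\ge cD^2m^2-CD^2a^{10}.$$
Taking $m=a^2$ gives $J\gtrsim D^2a^2$. Taking $m=-a^6$ gives $J\lesssim D^2a^4/q_0$. Hence $q_0\lesssim a^2\le\delta^{2c}$, which contradicts (A.4) for a sufficiently small constant $\delta=\delta_0$.

**A geometric inequality.** Suppose that a vertical line divides $A$ into areas $F\le1/2$ and $1-F$. Suppose also that a cap of area $q$, bounded by a nonvertical line, contains a fraction $\phi$ of the vertical chord. We claim that
$$q\ge F\min(1,2\phi^2). \tag{A.5}$$
We may assume that $0<\phi<1$ and that the cap contains the top point $P$ of the chord. Rotate the line about its crossing point with the chord, so as to minimize the area on the side of $P$. If the minimizing line is vertical, then $q\ge F$. Otherwise, by stationarity, the crossing point bisects the minimizing chord.

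In the latter case, choose affine coordinates in which this chord is $[-1,1]\times\{0\}$ and the vertical chord runs from $P=(0,\phi)$ to $(0,\phi-1)$. Measure $F$ and the minimal area $q$ in these coordinates. The cap contains the triangle spanned by $P$ and its chord, so $q\ge\phi$. Below the axis, $A$ lies in the cone that extends this triangle. On one side of the vertical chord, $A$ also lies above $y=\phi-1$, as a supporting line at the bottom point shows. Bounding the area of that side gives
$$F\le\Big(q-\frac\phi2\Big)+\Big(\frac1{2\phi}-\frac\phi2\Big)\le q\max\Big(1,\frac1{2\phi^2}\Big),$$
which is (A.5).

**Part (b).** Suppose that the chord is longer than $\theta d(A)$. Its projection then has length at least $\theta/2$. By (A.4) and concavity of the sections, the following holds with $\omega=\theta^5$:

$(*)$ *For every vertical line, there is a side on which both children have area at least $\omega$.*

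Write $o$ for any quantity $O(\delta^c\theta^{-C})$. For large $C_0$, these quantities are negligible compared with $\omega$.

*Case 1: $X$ lies in no interval of length $2\delta^{1/10}$.* Since $E$ is the minority, it then agrees, up to an area $O(\delta)$, with the part of $A$ on one side of a vertical line. Both sides have area $\gtrsim\delta^{1/5}$. Cutting along this line leaves residual $O(\delta)$, and hence so does the actual cut. By $(*)$, however, one child has area $\gtrsim\min(\omega,\delta^{1/5})$ on both sides. This is a contradiction.

*Case 2: $X$ lies in such an interval.* Let $S$ be the child in which $E$ is over-represented, and put $q=|S|$. We have $p\ge e(S)\gtrsim\gamma\sqrt\omega$. By (A.3), $X$ is therefore nonempty and at distance at least $\delta^{1/30}$ from 0 and 1. By averaging, there is $x_0\in X$ at which $S$ contains a fraction $\phi\ge e(S)/p-o$ of the section.

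Let $F\gtrsim\delta^{1/15}$ be the area of the smaller side of $x=x_0$. The vertical cut next to $X$ that leaves $X$ on this side has gain $(1+o)p^2(1-F)/F$. Comparing it with the actual cut, and using $\phi-q\le\phi(1-q)$, we obtain
$$\phi^2\,\frac{1-q}{q}\,\frac{F}{1-F}\ge1-o .$$
If $q<F$, then (A.5) bounds the left side by $1-q\le1-\omega$, which is impossible. So $q\ge F$, and the inequality forces $\phi\ge1-o$ and $q\le F+o$.

The other child thus has a section of length $o$ at $x_0$. By concavity, it has area $o$ on one side of $x_0$. On that side $S$ has area at least $F-o$, so $S$ has area $o$ on the other side. This contradicts $(*)$. ∎

### A.5 Proof of Lemma 3.5

Let $m(r)$ count the offshoots near $z$ of diameter at least $r$. We prove that, for a constant $K_0$ and all $K_0\le K\le e^{\sqrt\ell}$,
$$m(r)\le(K\ell)^C+C\ell^2m(Kr). \tag{A.6}$$
Iterating with $K=e^{\sqrt\ell}$ from $r=\sqrt t$ gives (a). Iterating with $K=K_0$, for $O(q^2)$ points $z$, gives (b).

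**Step 1: Classes.** Each offshoot projects on some coordinate axis, called the $x$-axis, with length at least half its diameter. Sort the offshoots counted by $m(r)$ according to this axis, their diameter $\rho$ and area $s$ rounded up to dyadic values, and the ends of their projection to within $\rho/100$.

In a class, each member is separated from all later members by its cut. It therefore lies above all of them or below all of them. Divide the classes accordingly, discarding the last member. There are $O(\ell^2)$ classes, and by symmetry we treat one of the first kind.

Number its members $S_1,\dots,S_N$ along the path. Let $A_i$ be the parent of $S_i$, and let $b_i(x)$ be the upper boundary of $A_i$. The cutting lines have slopes $O(1)$. Let $y_i$ be the height of the $i$th line at the midpoint $x^*$ of the common part of the projections. With $h=s/\rho$, we have $y_i-y_{i+1}\gtrsim h\gtrsim t$.

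Put $\delta=K^{-C_1}$ with $C_1$ large, and $k=\lceil\ell/\delta^3\rceil$. Form $O(\delta^{-2})$ subclasses, in each of which a single interval $I$ is obtained from every projection by deleting a length $\asymp\delta\rho$ at both ends. Choose a generic segment over $I$ inside each member. Call $i$ *good* if it satisfies Lemma 3.3(a) within its subclass. All but $(K\ell)^C$ indices are good.

**Step 2: A good offshoot is the tip of a long cone.** Let $i$ be good, and put $S=S_i$, $A=A_i$ and $H_i=(y_i-y_{i+k-1})/h\gtrsim k$. Normalize, keeping vertical lines vertical, so that the cut is $y=0$, the projection of $S$ is $[0,1]$, and a highest point of $S$ is $P=(a,1)$. The chord covers $I$, so $|S|\ge\frac12-O(\delta)$.

Let $I'$ be $I$ shortened by $\delta$ at both ends. The $k$th next segment of the subclass is below the axis over $I$, and at depth $\gtrsim H_i$ over $x^*$. Hence the rectangle $I'\times[-c\delta H_i,0]$ lies in $A$ and in the strip of Lemma 3.3(a).

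Let $Y$ be the projection of the part of $\Gamma$ in that strip. The sections of $S$ over $I$ have length $\gtrsim\delta$, so $|Y|\lesssim\delta\gamma$ as in (A.2). Let $X$ be the set of $x\in I'\setminus Y$ over which the strip lies in $E$, and put $D=|X|$.

For a point of $S$ not over $I'$, the Macbeath region $M$ has height at most 2. Its longest horizontal section is the central one, which has length $O(\delta)$. Lemma 3.2(iii), applied at each end, and Lemma 3.2(ii) give
$$\gamma\sqrt{|S|}\,(1+O(\sqrt\delta))=e(S)=\int_Xb_i+O(\gamma\sqrt\delta)\le D+O(\gamma\sqrt\delta). \tag{A.7}$$

For $0\le y\le c\delta H_i$, let $Q(y)$ be the part of $A$ above height $-y$. Since $A$ has height $\gtrsim H_i$, we have $|Q(y)|\lesssim\delta|A|$. Therefore
$$\gamma\sqrt{|S|}\,(1+y)(1-O(\sqrt\delta))\le e(S)+Dy\le e(Q(y))\le\gamma\sqrt{|Q(y)|}\,(1+O(\sqrt\delta)). \tag{A.8}$$
Below the axis, $A$ lies in the cone with apex $P$ through $(0,0)$ and $(1,0)$. Thus $|Q(y)|\le|S|+\frac12\{(1+y)^2-1\}$. Taking $y=1$ gives $|S|=\frac12+O(\sqrt\delta)$.

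Consequently, all the inequalities in (A.7) and (A.8) are equalities up to factors $1+O(\sqrt\delta)$. In particular, $D\asymp\gamma$ and
$$e(Q(y)\cap\{x>1\})\lesssim\gamma\sqrt\delta\,(1+y). \tag{A.9}$$
Moreover, $Q(y)$ differs from the truncated cone by a relative area $O(\sqrt\delta)$. Put $\zeta=\delta^{1/4}$. By convexity, the Hausdorff distance between the two sets is $O(\zeta(1+y))$. It follows that $b_i(x)\le1-|x-a|+O(\zeta)$ on $X$, and (A.7) gives $\int_X|x-a|\,dx\lesssim\zeta D$.

The cap above the line $y=-\zeta x$ has area at most $|S|+\zeta/2+O(\zeta^2)$. It meets $E$ in an area of at least $e(S)+\zeta\int_Xx\,dx$. Lemma 3.2(ii) now gives $1+\zeta a\le\sqrt{1+\zeta}+O(\zeta^2)$, so $a\le\frac12+O(\zeta)$. The same argument applies to $1-a$. We conclude that
$$b_i(x)=1-2\big|x-\tfrac12\big|+O(\zeta(1+|x|))\qquad\text{for }|x|\le c\delta H_i. \tag{A.10}$$

**Step 3: Restoring the tip requires a much longer offshoot.** Fix a large constant $J$, and write $j=i+J$. Call $i$ *usable* if $i$ and $j$ are good, $|A_j|\ge|A_i|/2$, and
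$$y_i-y_j\le\delta^2(y_j-y_{i+k-1}).$$
The area condition fails $O(\ell)$ times. For the last condition, take a block of $\lfloor k/2\rfloor$ consecutive indices ending at $b$. A failure at $i$ in this block implies
$$y_i-y_{b+J+1}>(1+\delta^2)(y_{i+J}-y_{b+J+1}).$$
These differences lie between $ct$ and $C$, so the block contains $O(\ell/\delta^2)=O(\delta k)$ failures. Hence at least $N/2-(K\ell)^C$ indices are usable.

We claim that, for usable $i$, some offshoot of the path between $A_i$ and $A_j$ is near $z$ and has diameter at least $K\rho$. Each offshoot serves at most $J$ indices, so this claim proves (A.6).

Suppose that the claim fails. Use the normalization of Step 2 for $i$. Put $W=(y_i-y_j)/h\gtrsim J$ and $L=C_2K$, with $C_2$ large. Since $H_i,H_j\ge W/\delta^2$, the estimate (A.10), each in its own normalization, describes both $b_i$ and $b_j$ on $|x-x^*|\le LW$. On this interval,
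$$0\le b_i(x)-b_j(x)=W'+\beta_1(x-x^*)+\beta_2|x-x^*|+O(1+\zeta LW),$$
where $W'\asymp W$ and $\beta_2=O(1)$. Evaluation at the two ends gives $\beta_2\pm\beta_1\ge-C/L$. Hence $\beta_1=O(1)$, so $b_j\ge-C(W+|x|)$ throughout the interval. Also, $b_i-b_j\gtrsim W$ on $[KW,2KW]$. The region $U$ between $b_j$ and $b_i$ over $[KW,2KW]$ thus has area $\gtrsim W^2$.

The region $U$ is covered by offshoots $S'$ cut off between $A_i$ and $A_j$. Each one that overlaps $U$ lies above $A_j$. In the original coordinates, a point between $b_j$ and $b_i$ with normalized abscissa $x$ is within $O((1+|x|)\rho)$ of $z$. So if $S'$ reached $x=1$ or $x=LW$, it would be near $z$ and have diameter at least $K\rho$. Therefore all these offshoots lie in $Q(y)\cap\{x>1\}$, where $y=CLW$.

Let $A'$ be the parent of such an $S'$, so that $A_j\subset A'\subset A_i$. By Lemma 3.2(i), $E$ occupies a fraction $O(\sqrt\delta)$ of $A_i$. It is therefore the minority in $A'$ as well.

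The cell $A_j$ contains the deep segment used in Step 2, and hence contains $X\times[-y,-CW]$. The cap $A'\cap Q(y)$ thus has area $O(y^2)$ and meets $E$ in an area $\gtrsim\gamma y$. Lemma 3.2(ii) gives $\gamma(A')\gtrsim\gamma$. Since $|S'|\lesssim\delta|A'|$ and the cut of $A'$ is nearly optimal, the same lemma gives $e(S')\gtrsim\gamma\sqrt{|S'|}$. Summing and using (A.9), we find
$$\gamma W\lesssim\gamma\sqrt{|U|}\lesssim\sum e(S')\lesssim\gamma\sqrt\delta\,LW.$$
This is false for large $C_1$. ∎

### A.6 Proof of Theorem 3.6

**Step 1: A bounded range of diameters.** We first show that, for any node $A_0$ and any $q\ge1$,
$$\text{the descendants of }A_0\text{ with diameter at least }d(A_0)/q\text{ have width at most }\ell^{C(1+\log q)}. \tag{A.11}$$
Let band $k$ consist of the descendants with $(1-\delta_0)^{k+1}<d(A)/d(A_0)\le(1-\delta_0)^k$. Consider the part of a band below one of its maximal nodes. By Lemma 3.4(a), a node there with both children in the band is not $\delta_0$-striped. Such nodes lie on $\ell^C$ paths by Lemma 3.3(b), so there are at most $\ell^C$ of them by Lemma 3.5(b). This part of the band is therefore covered by $\ell^C$ paths.

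Let $P_k$ be the total number of paths used for band $k$. For $k\ge1$, a maximal node of band $k$ is an offshoot, or a child of the last node, of a path in an earlier band. Lemma 3.5(b) gives $P_k\le\sum_{k'<k}\ell^{C(k-k')}P_{k'}$, and (A.11) follows by induction.

**Step 2: Few scales are exceptional.** We may assume $r\ge\sqrt t$. Let $\mathcal S$ be the family of nodes of diameter at least $r$ that meet $B(z,r)$. It is closed under taking ancestors, and its members are near $z$. Put
$$K=\exp(\ell^{3/4}),\qquad\theta=1/(100K),\qquad\delta=\theta^{C_0},$$
and let $\Theta$ be the bound in Lemma 3.5(a).

Call $A\in\mathcal S$ *heavy* if the arc-length integral $\int_{\Gamma\cap A}(r+|s-z|)^{-1}ds$ exceeds $\delta^2$, and *light* otherwise. By G1, the heavy nodes have width $O(\ell/\delta^2)$. Hence there are $O(\Theta\ell/\delta^2)$ maximal light nodes. It suffices to bound the width of $\mathcal S$ below one of them, say $A_0$.

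Let block $j$ consist of the members below $A_0$, including $A_0$, with diameter in $(2K^{-j-1},2K^{-j}]$. There are $O(\ell^{1/4})$ blocks. Call a block *exceptional* if it contains a $\delta$-striped node whose spine has two changes over $I$ that are more than $\delta\rho$ apart. We claim that there are $O(1)$ exceptional blocks.

One of the two changes is a point $p\in\Gamma\cap A_0$ with $\delta\rho/2\le|p-z|\le3\rho$. It is the centre of a segment in $A_0$ of half-length $a=\delta\rho/4$. Since $A_0$ is light, $\Gamma\cap A_0\cap B(p,a)$ has length at most $6\delta^2\rho<a/4$. Points arising from blocks whose indices differ by a large constant lie outside each other's discs $B(p,a)$. It is therefore enough to show that three such points $p_-,p,p_+$ cannot lie, in this order, on a convex arc turning by at most $\pi/4$.

Take $p$ as the origin and a supporting line at $p$ as the $x$-axis. The arc is then the graph of a nonnegative convex function with slopes at most 1 in modulus. One end $p'$ of the centred segment has $y\le0$, and by symmetry we may assume that it has $x\ge0$ and that $p_+$ is on the right.

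If $p'$ has $x<a/4$, replace it by its midpoint with the point of $[p,p_+]$ at $x=a/2$. In either case, we obtain $p'\in A_0$ with $x\ge a/4$ and $y\le0$. Over $[0,a/4]$, the arc lies between the segments $[p,p']$ and $[p,p_+]$, and hence in $A_0$. This contradicts the length bound and proves the claim.

**Step 3: Counting.** Let $N_j\ge1$ bound the width of the blocks before $j$. By Lemma 3.5(a), block $j$ has $O(\Theta N_j)$ maximal nodes. If it is exceptional, (A.11) bounds its width by $\Theta N_j\ell^{C\log K}$.

Suppose that it is not exceptional. Sort any disjoint members into $O(\ell)$ classes by axis, dyadic diameter and ends of the projection, as in Section A.5. Any $m$ members of one class below the same maximal node have $m-1$ distinct lowest common ancestors of pairs.

Each such ancestor $A$ belongs to the block and has both children in $\mathcal S$. Its chord spans the common projection of the class, so it is longer than $\theta d(A)$. By Lemma 3.4(b), $A$ is not $\delta$-striped. Lemmas 3.3(b) and 3.5(a) allow at most $\delta^{-C}\ell^2\Theta$ such ancestors. The block therefore has width $O(\ell\Theta N_j+\delta^{-C}\ell^3\Theta)$.

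Combining $O(\ell^{1/4})$ ordinary blocks and $O(1)$ exceptional blocks, the total width is at most
$$(\ell\Theta)^{C\ell^{1/4}}\,\delta^{-C}\,\ell^{C\log K}\le\exp(C\ell^{3/4}\log\ell).\qquad∎$$

### A.7 Proof of Lemma 3.7

Since $R(A)\le e(A)$, we bound $e(A)$. Concavity of $\sqrt u$ gives $u\le4u(z)$ on $M(z)$. By Lemma 3.2(iii),
$$e(M(z))\lesssim g\sqrt{u(z)}. \tag{A.12}$$
We also use the wet-part bound [Bárány and Larman (1988)]: in a planar convex body $A'$, the union of all caps of area at most $b$ has area $O(b^{2/3}|A'|^{1/3})$. By Lemma 3.2(iii), the same bound holds for the set of points whose Macbeath region in $A'$ has area at most $b$.

**Case 1: The square is near $Z$, so that $a(A)=1$.** For $z\in E\cap A$, let $s_1\ge s_2$ be the semi-axes of the John ellipse of $M(z)$. By G2 and (A.12), $s_2^2\lesssim g\sqrt{s_2}$. Thus both $s_2$ and $u(z)$ are $O(g^{2/3})$. By Lemma 3.2(iii), every convex subset of $E\cap A$ has area $O(g^{4/3})$.

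Remove the discs of radius $Cg^{2/3}$ about the points of $Z$, whose total area is $O(g^{4/3})$. By G3, the rest of $\Omega$ is covered by $O(\log(2/g))$ discs $B$, of radii $s\ge g^{2/3}$, such that one level set of $f$ is convex in $2B$. If $E\cap2B$ is convex, it contributes $O(g^{4/3})$.

Otherwise, for $z\in E\cap A\cap B$, at least half of $M'=M(z)\cap B(z,s)$ lies in $E$. Since $s_2\lesssim s$, we have $u(z)\lesssim|M'|/s$, and (A.12) gives $|M'|\lesssim g^2/s$. The Macbeath region of $z$ in $A\cap2B$ has area at most $9|M'|$. By the wet-part bound, the contribution of $B$ is again $O((g^2/s)^{2/3}s^{2/3})=O(g^{4/3})$.

**Case 2: $a=a(A)=\alpha\rho^2$.** Around $A$, the set $\Gamma$ is a convex graph with Lipschitz constant at most $2\alpha$. It lies in a strip that meets $A$ in an area $O(a)$. By Lemma 3.2(ii), any cap contained in $E$ has area $O(g^2)$. This settles the case $\alpha=0$.

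Suppose that $A\setminus E$ is convex. Then every point of $E\cap A$ lies in a cap contained in $E$. The part of $E\cap A$ outside the strip is itself such a cap. By the wet-part bound, the part inside the strip has area $O(g^{4/3}a^{1/3})$.

Suppose instead that $E\cap A$ is convex, with $E$ above the graph. Take a point $z\in E\cap A$ as the origin. Within $A$, the cone $y\ge2\alpha|x|$ lies in $E$. Let $(0,b)$ be the top of the central vertical section of $M(z)$, so that $u=u(z)\le2b\rho$.

Contract the upper half of $M(z)\cap\{|x|\le b/(2\alpha)\}$ by the factor $1/2$ towards $(0,b)$. The image lies in $M(z)$ and in the cone. Hence (A.12) gives $u\min(1,u/a)\lesssim g\sqrt u$, that is, $u\lesssim g^2+g^{2/3}a^{2/3}$. Lemma 3.2(iii), applied to $T=E\cap A$, finishes the proof. ∎

### A.8 Proof of Theorem 3.8

Write $\Xi$ for any quantity of the form $\exp(C\ell^{3/4}\log\ell)$. Let $\beta(A)$ be the infimum of $\int_A|f-\mathbb I_H|$ over half-planes $H$. Call $A$ *curved* if $\beta(A)>t/4$, and *flat* otherwise. Since $\beta(A)\lesssim a(A)$, a curved node has $a(A)\gtrsim t$.

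Take any disjoint curved nodes. By Theorem 3.6, at most $\Xi$ of them are assigned to each square, and there are $O(\ell)$ scales. So (3.1) gives $\sum a(A)^{1/3}\le\Xi$, and the number of these nodes is at most $\Xi t^{-1/3}$. If they all have $\gamma^2\le t'$, where $t\le t'\le1$, Lemma 3.7 gives
$$\sum R(A)\le\Xi\,(t't^{-1/3}+t'^{2/3})\le\Xi\,t't^{-1/3}. \tag{A.13}$$

Apply this to the maximal nodes among the internal curved nodes with $t'/2<\gamma^2\le t'$. Every node of this kind lowers the residual by at least $t'/4$. Hence there are at most $\Xi t^{-1/3}$ of them. Summing over dyadic $t'$ gives a bound of the same form for all internal curved nodes, and therefore for the maximal flat nodes.

For any internal node, $R(A)\le\gamma(A)^2+\beta(A)$. The total residual of its children is thus at most $\beta(A)+2\eta R(A)$. Below a flat node, the values of $\beta$ in each generation sum to at most $t/4$. The total residual $R_k$ of the internal nodes in generation $k$ therefore satisfies $R_{k+1}\le t/4+2\eta R_k$. After $O(\ell^{1/5})$ generations, $R_k<t$ and no internal node remains. The tree thus has at most $\Xi t^{-1/3}$ leaves.

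If all leaves have $\gamma^2\le9t$, then each flat leaf has residual at most $10t$, and (A.13) applies to the curved leaves. Finally, $\Xi\le\exp(\ell^{4/5})$ for small $t$. ∎

### A.9 Proof of Theorem 3.9

Work on the event of Lemma 3.1. By A5, every cut of the fitted tree has $\Delta\ge r_n/4$, and every leaf has $|A|(\bar w_A-f_A)^2\le r_n$. Put $t=r_n\exp\{3(\log n)^{4/5}\}$. If $t$ is not small, there are $O(1+1/r_n)$ leaves, the loss is $O(1)$, and the bound is trivial.

Otherwise, consider the subtree obtained with the threshold $4t$. By Lemma 3.1, it is $t$-greedy and its leaves have $\gamma^2\le9t$. Put $G=t^{2/3}\exp(\ell^{4/5})$. By Theorem 3.8, this subtree has at most $G/t$ leaves and residual at most $G$. The fitted tree can therefore contain at most $4G/r_n$ further cuts. Summing over its leaves,
$$\int(\widehat f_n-f)^2=\sum_A\{R(A)+|A|(\bar w_A-f_A)^2\}\le6G\le6r_n^{2/3}\exp\{3(\log n)^{4/5}\}.$$
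Since $|\widehat f_n|\le\max|w_i|$, the complementary event contributes $O((\log n)/n)$ to the risk.

The lower bound is the classical one. Inscribe a regular polygon with $\lceil n^{1/3}\rceil$ sides in a fixed disc in $\Omega$, and add any subset of the circular segments. These sets are convex and satisfy A1 and A2 with a common $\kappa$. Each segment has area $\asymp1/n$, so changing one segment changes the law of the data by Kullback–Leibler divergence $O(1)$. Assouad's lemma gives risk $\gtrsim n^{1/3}/n$. ∎

### A.10 Proof of Theorem 3.10

Take $\xi(x)=h^2\sin(x/h)$, where $r_n=Bh^{7/2}$ and $B$ is a large constant. Replace $y$ by $(y-\frac12)/h^2$. The edge becomes $y=\sin(x/h)$, and the threshold becomes $Bh^{3/2}$. Work on the event of Section A.1. In the new units, both $\lambda$ and $\lambda\log n$ are $o(h^{3/2})$.

Let $m(y)=\frac12+\frac1\pi\arcsin y$ on $[-1,1]$, extended by 0 and 1. This is the average of $f$ over a horizontal period. For a cell $A$, let $v$ be the length of the intersection of its $y$-projection with $[-1,1]$. Every convex $S\subset A$ satisfies
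$$\Big|\int_S(f-m)\Big|\lesssim\min(|S|,hv). \tag{A.14}$$
Hence the square roots of the empirical gain and of the gain for $m$ differ by $O(\sqrt{hv})+o(h^{3/4})$.

Call a cell a *layer* if it spans $0\le x\le1$ between two lines, each staying within $C_1\sqrt h$ of a horizontal line. We claim that, for suitable constants $C_2\gg C_1$, a layer with $v\ge C_2\sqrt h$ can only be cut into two layers, each of thickness $\gtrsim v$.

Let $\omega\gtrsim v$ be the oscillation of $m$ on the layer. A horizontal cut has gain $\gtrsim v\omega^2$ for $m$, and therefore so does the chosen cut. Except at the root, $m$ is within $O(v\omega)$ of a constant in $L^1(A)$. If $S$ is the smaller child, its gain for $m$ is thus $\lesssim\min\{|S|\omega^2,(v\omega)^2/|S|\}$. It follows that $|S|\asymp v$, and that the means of $m$ on the two children differ by $\gtrsim\omega$. At the root, a comparison with the cut $y=0$ shows that these means tend to 0 and 1.

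By (A.1) and (A.14), the empirical means differ from the means of $m$ by $o(\omega)$. Their midpoint $\tau$ is therefore at distance $\gtrsim\omega$ from both extremes of $m$ on $A$. Consequently, $y_0=m^{-1}(\tau)$ is at distance $\gtrsim v$ from the two sides of the layer and from $\pm1$.

Let $H$ be the chosen half-plane with the larger mean. By least-squares optimality, it maximizes $\sum_{z_i\in A\cap H}(w_i-\tau)$. Compare it with $\{y\ge y_0\}$. Their symmetric difference $W$ in $A$ is a union of two convex sets, so
$$\int_W|m-\tau|\lesssim h+\sqrt{\lambda|W|}+\lambda .$$
Suppose that the cut does not stay within $D=C_1\sqrt h$ of $y_0$ across $[0,1]$. Then $|W|\gtrsim D$, and $|m-\tau|\gtrsim D$ on half of $W$. This contradicts the last display for large $C_1$, and proves the claim.

A layer with $v<C_2\sqrt h$ that meets $\{|y|\le\frac12\}$ has empirical gain $O(v^3+hv)+o(h^{3/2})$. For large $B$, it is not cut. By induction, all leaves that meet this band are layers of thickness $\gtrsim C_2\sqrt h$.

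Thus $\widehat f_n$ is constant along a fixed proportion of the horizontal lines in the band. On each of these lines, its squared error is $\gtrsim1$. In the original coordinates, the loss is $\gtrsim h^2\asymp r_n^{4/7}$. ∎
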